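# Sublinear but Almost Linear Worst-Case Variation of Symmetric Boolean Data with Respect to Perceptrons

Claude

*Autonomous unpublished manuscript*

**Regularity of symmetric data with respect to Heaviside perceptron networks is studied. It is measured by variation with respect to half-spaces, the least sum of absolute values of output weights of a one-hidden-layer network interpolating the data. For symmetric functions from $\{0,1\}^d$ to $\{-1,1\}$, the known estimate is $2d+1$. It is shown that the order of this estimate can be improved, but by at most a logarithmic factor. The largest variation of such a function is $o(d)$, while almost all of them have variation between constant multiples of $d/\ln d$ and $d/\sqrt{\ln d}$. The lower bound allows arbitrary input weights and any number of units. It also holds for approximation with a small constant mean square error when the layers of the cube are weighted equally. The bound $o(d)$ uses the arithmetic regularity lemma of Green and Tao and has no explicit rate. For inputs taken from a fixed finite set of at least three integers, the largest variation of symmetric data is shown to grow exponentially, with the Sidon constant of the set as the base.**

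## 1 Introduction

How well a network can fit data depends on how regular the data are with respect to its units. For networks with one hidden layer of Heaviside perceptrons and a linear output, a natural measure of regularity is variation with respect to half-spaces (Barron, 1992). On a finite set of inputs, it is the smallest sum of absolute values of output weights with which the data can be interpolated. Its square divided by $n$ bounds the minimum of the empirical error over networks with $n$ units (Kůrková, 2008, theorem 4).

Kůrková (2008, proposition 2) gave symmetric Boolean functions as an example of regular high-dimensional data. Adapting an estimate of Kůrková, Savický, and Hlaváčková (1998), she bounded the variation of every symmetric $h:\{0,1\}^d\to\{-1,1\}$ by $2d+1$. The underlying network places a hyperplane between each two adjacent layers of the cube (see also Hajnal, Maass, Pudlák, Szegedy, & Turán, 1993). As $d+1$ units already give zero error, the substance of the estimate lies in the size of the output weights.

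The best earlier lower bound that we know has order $\sqrt d$. It holds because parity changes its value on every edge of the cube, while a hyperplane cuts a fraction $O(1/\sqrt d)$ of the edges (O'Neil, 1971). For parity, hyperplanes in many directions are known to be cheaper than parallel ones; Ardeshir, Hsu, and Sanford (2023) proved this for rectified linear units. Their construction exploits periodicity, which a general symmetric function lacks.

In this letter, we determine up to a logarithmic factor how far the bound $2d+1$ can be improved. For the largest variation $V(d)$ of a symmetric function with values $\pm1$, we prove that

$$\frac{c\,d}{\ln d}\le V(d)=o(d),$$

with an absolute constant $c>0$. The lower bound holds for almost all symmetric functions, and almost all of them also have variation $O(d/\sqrt{\ln d})$. So for typical symmetric data, the network with parallel hyperplanes is worse than the optimal one by an unbounded factor, although no power of $d$ can be saved.

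The lower bound is obtained by restricting a perceptron to a random cube of logarithmic dimension. The upper bounds use hyperplanes that meet only an arithmetic progression of layers. We also show that polynomial bounds fail once the inputs can take three integer values, and we find the exact exponential rate.

Section 2 introduces averaging over layers. Section 3 contains the lower bound. The upper bounds for typical and for arbitrary symmetric data are derived in sections 4 and 5. Section 6 treats larger alphabets, and section 7 discusses what remains open.

## 2 Symmetric Data and Averages over Layers

Let $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ otherwise. For a finite $X\subset\mathbb R^d$, let $H_d(X)$ be the set of functions on $X$ of the form $\vartheta(w\cdot x+b)$. It contains the constant 1. The variation of $f:X\to\mathbb R$ with respect to half-spaces is the norm

$$\|f\|_H=\min\Big\{\sum_i|a_i| \;\Big|\; f=\sum_i a_ig_i,\ g_i\in H_d(X)\Big\}.$$

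The characteristic function of a hyperplane is a difference of two elements of $H_d(X)$, and so its variation is at most 2.

Until section 6, $X=\{0,1\}^d$. We identify its points with subsets of $\{1,\dots,d\}$ and write $|x|=\sum_i x_i$. The $k$th *layer* consists of the points with $|x|=k$, and $\bar f(k)$ denotes the mean of $f$ over it. A symmetric function has the form $h(x)=\phi(|x|)$, and we write $\|\phi\|_H$ for $\|h\|_H$. Put

$$V(d)=\max\{\|\phi\|_H\mid \phi:\{0,\dots,d\}\to[-1,1]\}.$$

By convexity, the maximum is attained at a function with values $\pm1$. A statement holds for *almost all* symmetric $h:\{0,1\}^d\to\{-1,1\}$ if the fraction of exceptions tends to zero as $d\to\infty$.

Choosing a layer uniformly, and then a point uniformly from it, gives the expected error functional

$$\mathcal E_h(f)=\frac1{d+1}\sum_{k=0}^d\overline{(f-h)^2}(k)\ \ge\ \Big(\frac1{d+1}\sum_{k=0}^d|\bar f(k)-\phi(k)|\Big)^2.\tag{2.1}$$

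The letters $c,C$ denote positive absolute constants, which may change from line to line, and $\|\cdot\|_p$ denotes the unnormalized $l^p$-norm.

**Proposition 1.** *For all $f:\{0,1\}^d\to\mathbb R$ and $\phi:\{0,\dots,d\}\to\mathbb R$:*

*i. $\|\bar f\|_H\le\|f\|_H$.*

*ii. $\|\phi\|_H\le2\|\phi\|_1$.*

*iii. Multiplication of $\phi(k)$ by $k/d$ or by $1-k/d$ does not increase $\|\phi\|_H$.*

**Proof.** (i) The function $\bar f(|x|)$ is the average of $f$ over all permutations of the variables, and these preserve variation.

(ii) Each layer is the intersection of the cube with a hyperplane.

(iii) If $g\in H_d(X)$, then $x_1g(x)$ and $(1-x_1)g(x)$ belong to $H_d(X)$. To see this, subtract a large multiple of $1-x_1$ or of $x_1$ from the argument of $\vartheta$. Now apply (i) to $x_1\phi(|x|)$ and $(1-x_1)\phi(|x|)$. ∎

## 3 Lower Bound for Typical Symmetric Data

The first theorem shows that networks with small output weights cannot fit typical symmetric data even approximately.

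**Theorem 1.** *There exists $c>0$ such that for almost all symmetric $h:\{0,1\}^d\to\{-1,1\}$, every $f$ with $\|f\|_H\le cd/\ln d$ satisfies $\mathcal E_h(f)\ge1/500$. In particular, for these $h$,*

$$\|h\|_H>\frac{c\,d}{\ln d}.$$

A union bound over perceptrons cannot prove this, as there are $2^{\Theta(d^2)}$ perceptrons and only $2^{d+1}$ symmetric functions. We first express the differences of $\bar g$, for any perceptron $g$, as an average of short vectors from a much smaller set. Subsampling before a union bound has been used for sumsets in random sets by Mrazović (2016). Let $I$ be the set of integers in $[d/4,d/2]$.

**Proposition 2.** *For every sufficiently large $d$, there exists $\mathcal Q\subset\mathbb R^I$ with $\operatorname{card}\mathcal Q\le e^{C\ln^2d}$ and the following property. For each $g\in H_d(\{0,1\}^d)$, there is a random element $v$ of $\mathcal Q$ such that*

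$$\mathbb E\,v(k)=\bar g(k+1)-\bar g(k)\quad(k\in I),\qquad \mathbb E\|v\|_2\le C.$$

**Proof.** Put $\ell=\lceil8\ln d\rceil$ and $m=\lfloor d/(16\ell)\rfloor$, so that $d/20\le\ell m\le d/16$. From a uniformly random ordering of the coordinates, cut out disjoint blocks

$$A_1,B_1,\dots,A_{2\ell},B_{2\ell},\ C_1,\dots,C_\ell$$

and one further coordinate $i$. All $A_l$ and $B_l$ have size $m$. The sizes of the $C_l$ are $1,2,4,\dots$, followed by a remainder and by zeros. They are chosen to have total $\lfloor d/2\rfloor$ and to have every smaller nonnegative integer as a subset sum.

For each $k\in I$, fix a set of indices $l$ for which the sizes of the $C_l$ add up to $k-2\ell m$. For $y\in\{0,1\}^{2\ell}$, let $x(k,y)$ be the union of these $C_l$, the $A_l$ with $y_l=0$, and the $B_l$ with $y_l=1$. Then $|x(k,y)|=k$. Define

$$v(k)=2^{-2\ell}\sum_y\big[g(x(k,y)\cup\{i\})-g(x(k,y))\big].$$

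For each $y$, the two arguments of $g$ are uniformly distributed on the layers $k+1$ and $k$. Thus, $v$ has the required mean.

The vector $v$ is determined by a threshold function of $3\ell+1$ Boolean variables, namely the $y_l$, one variable for each $C_l$, and one for $i$. There are at most $2^{(3\ell+1)^2}$ such functions (see Muroga, 1971). Let $\mathcal Q$ be the set of all vectors that they determine.

Write $g(x)=\vartheta(w\cdot x+b)$. After a perturbation that does not change $g$, we may assume that no weight is zero. Divide the coordinates into two classes according to the signs of their weights, and let $\tau$ be the size of the smaller class. We prove that

$$\mathbb E\|v\|_1\le1+\pi\sqrt\tau,\qquad \mathbb E\|v\|_\infty\le\frac C{\sqrt{\tau+1}}.\tag{3.1}$$

As $\|v\|_2^2\le\|v\|_1\|v\|_\infty$, the proposition then follows by the Cauchy-Schwarz inequality.

*The first inequality.* The quantity $\mathbb E\|v\|_1$ is at most the expected number of changes of $g$ when the coordinates are switched from 0 to 1 in a random order. Increases and decreases alternate, and they are caused by coordinates from different classes. So the number of changes is at most one plus twice the number caused by the smaller class.

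Generate the order by independent switching times, uniform on $[0,1]$, as in Owen (1972). Since $g$ is monotone in each variable, coordinate $j$ causes a change with probability $\int_0^1|\partial_j(p)|\,dp$. Here

$$\partial_j(p)=\mathbb E(g\mid x_j=1)-\mathbb E(g\mid x_j=0)$$

for independent bits with mean $p$. Bessel's inequality for the orthonormal functions $(x_j-p)/\sqrt{p(1-p)}$ gives

$$p(1-p)\sum_j\partial_j(p)^2\le\operatorname{Var}g\le\frac14 .$$

Hence, the smaller class causes on average at most $\sqrt\tau\int_0^1\frac{dp}{2\sqrt{p(1-p)}}=\frac\pi2\sqrt\tau$ changes.

*The second inequality.* As $\|v\|_\infty\le1$, we may assume that $\tau\ge1$. First fix the ordering. Put $a=|w_i|$ and $w(A)=\sum_{j\in A}w_j$. For uniformly random $y$, let $Y_1$ and $Y_2$ be the sums of $y_l(w(B_l)-w(A_l))$ over $l\le\ell$ and over $l>\ell$, respectively. Then $|v(k)|$ is the probability that $Y_1+Y_2$ lies in a certain interval of length $a$.

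For $\iota=1,2$, let $P_\iota$ be the distribution of $\lfloor Y_\iota/a\rfloor$. Let $\kappa_\iota$ be the probability that two independent copies of $Y_\iota$ differ by less than $a$, so that $\|P_\iota\|_2^2\le\kappa_\iota$. An interval of length $a$ for $Y_1+Y_2$ allows at most three values of $\lfloor Y_1/a\rfloor+\lfloor Y_2/a\rfloor$. Thus,

$$\|v\|_\infty\le3\|P_1\|_2\|P_2\|_2\le\tfrac32(\kappa_1+\kappa_2).$$

By symmetry, it remains to bound the mean of $\kappa_1$ over orderings.

By Hoeffding's inequality, two independent vectors $y,y'$ differ in at least $\ell/4$ of their first $\ell$ places, except with probability at most $e^{-\ell/8}\le1/d$. Fix such $y,y'$, and fix $i$. Then $Y_1(y)-Y_1(y')$ is a sum of differences $w_\alpha-w_\beta$ over $t$ disjoint ordered pairs $(\alpha,\beta)$. These pairs are uniformly random among the coordinates other than $i$, and $d/80\le t\le d/16$.

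List the class of $i$ in a fixed order of nonincreasing $|w_j|$, and let $\rho$ be the number of predecessors of $i$. Call a pair *wide* if it consists of one such predecessor and one member of the other class. For a wide pair, $|w_\alpha-w_\beta|>a$. Let $Z$ be the number of wide pairs. Given the unordered pairs, their orientations are independent and fair. The Littlewood-Offord inequality of Erdős (1945) therefore bounds the conditional probability of $|Y_1(y)-Y_1(y')|<a$ by

$$2^{-Z}\binom Z{\lfloor Z/2\rfloor}\le(Z+1)^{-1/2}.$$

Let $\tau'\ge\tau$ be the size of the other class. A given pair is wide with probability $p_1=2\rho\tau'/((d-1)(d-2))$. Two given pairs are both wide with probability at most

$$p_1^2\,\frac{(d-1)(d-2)}{(d-3)(d-4)}\le p_1^2\Big(1+\frac5d\Big).$$

Thus, $\zeta=\mathbb EZ\ge\rho\tau/(40d)$ and $\operatorname{Var}Z\le\zeta+5\zeta^2/d\le2\zeta$. For $\rho\ge1$, Chebyshev's inequality gives

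$$\mathbb E(Z+1)^{-1/2}\le\sqrt{2/\zeta}+\min\{1,8/\zeta\}\le5/\sqrt\zeta .$$

Each value of $\rho$ belongs to at most two coordinates $i$. Averaging over $i$, we get

$$\mathbb E\kappa_1\le\frac3d+\frac2d\sum_{\rho=1}^d5\sqrt{\frac{40d}{\rho\tau}}\le\frac C{\sqrt\tau}.$$

This completes the proof of inequalities 3.1. ∎

**Proof of Theorem 1.** Let $\phi(0),\dots,\phi(d)$ be independent fair signs and $h(x)=\phi(|x|)$. Define the linear functional

$$L(f)=\sum_{k\in I}\phi(k)\big(\bar f(k)-\bar f(k+1)\big).$$

By Hoeffding's inequality and a union bound, with probability tending to 1,

$$\Big|\sum_{k\in I}\phi(k)v(k)\Big|\le C\ln d\,\|v\|_2\quad\text{for all }v\in\mathcal Q.$$

By proposition 2, we then have $|L(g)|\le C\ln d$ for every perceptron $g$. Hence, $|L(f)|\le C\ln d\,\|f\|_H$ for every $f$.

The products $\phi(k)\phi(k+1)$ are independent fair signs. So, with probability tending to 1,

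$$L(h)=\sum_{k\in I}\big(1-\phi(k)\phi(k+1)\big)\ge d/5.$$

If $\|f\|_H\le d/(10C\ln d)$, it follows that

$$\frac d{10}\le L(h-f)\le2\sum_{k=0}^d|\phi(k)-\bar f(k)|.$$

By equation 2.1, $\mathcal E_h(f)\ge d^2/(400(d+1)^2)$, which exceeds $1/500$ for large $d$. ∎

So the bound $2d+1$ cannot be replaced with $O(d^{\alpha})$ for any $\alpha<1$.

## 4 Upper Bound for Typical Symmetric Data

Some logarithmic loss in theorem 1 is necessary.

**Theorem 2.** *There exists $C$ such that almost all symmetric $h:\{0,1\}^d\to\{-1,1\}$ satisfy*

$$\|h\|_H\le\frac{C\,d}{\sqrt{\ln d}}.$$

To prove the theorem, we use the hyperplanes

$$|x|=b+r(x_1+\dots+x_s).\tag{4.1}$$

Such a hyperplane meets only the layers $b,b+r,\dots,b+sr$. When $r$ is close to $d/s$, the term $r(x_1+\dots+x_s)$ estimates $|x|$ from a sample of $s$ bits. Thus, about $d/\sqrt s$ values of $b$ suffice to cover most of every layer.

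Let $0<\varepsilon<1$, let $s\le d$ be a positive integer, and let $R$ be a nonempty set of integers in the interval

$$[(1-\varepsilon/2)d/s,\ d/s].\tag{4.2}$$

Denote by $\mathbb E_r$ the average over $R$. Let $p_k(j)$ be the fraction of the $k$th layer on which $x_1+\dots+x_s=j$. For $\mu:\mathbb Z\times R\to[0,\infty)$ and $0\le k\le d$, define

$$T\mu(k)=\sum_{j=0}^sp_k(j)\,\mathbb E_r\big[\mathbf 1_{\{|k-jr|\le\varepsilon d\}}\,\mu(k-jr,r)\big].$$

Call $j$ *good* for $k$ if $|k/d-j/s|\le\varepsilon/2$.

**Proposition 3.** *With this notation:*

*i. $\|T\mu\|_H\le2\sum_{|b|\le\varepsilon d}\mathbb E_r\,\mu(b,r)$.*

*ii. If $j$ is good for $k$, then $|k-jr|\le\varepsilon d$ for all $r\in R$.*

*iii. The sum of $p_k(j)$ over the $j$ that are not good for $k$ is at most $1/(\varepsilon^2s)$.*

**Proof.** (i) Let $\chi_{b,r}$ be the characteristic function of the hyperplane 4.1. Then $T\mu=\bar f$ for $f=\sum_{|b|\le\varepsilon d}\mathbb E_r\,\mu(b,r)\chi_{b,r}$, and proposition 1(i) applies.

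(ii) We have $|k-jr|\le|k-jd/s|+j(d/s-r)\le\varepsilon d$.

(iii) The hypergeometric distribution $p_k$ has mean $sk/d$ and variance at most $s/4$. Apply Chebyshev's inequality. ∎

**Proof of Theorem 2.** Let $d$ be large, $s=\lfloor\frac14\log_2d\rfloor$, and $\varepsilon=2/\sqrt s$. Let $R$ consist of all integers in the interval 4.2, so that $\operatorname{card}R\ge ds^{-3/2}-1$. By proposition 3, the function $\omega=T1$ takes values in $[3/4,1]$.

Let the $\phi(k)$ be independent fair signs. Put $u=\phi/(2\omega)$ on $\{0,\dots,d\}$ and $u=0$ elsewhere, and consider the Riesz product

$$\mu(b,r)=\prod_{l=0}^s\big(1+u(b+lr)\big).\tag{4.3}$$

It is nonnegative and has expectation 1. So both $\mathbb E\|T\mu\|_H$ and $\|\omega\|_H$ are at most $2(2\varepsilon d+1)$.

Given $\phi(k)$, the mean of $T\mu(k)$ is $\omega(k)(1+u(k))=\omega(k)+\phi(k)/2$. Moreover, $T\mu(k)$ is an average over $r\in R$ of random variables with values in $[0,2^{s+1}]$. The variable indexed by $r$ depends only on the signs at $k+lr$ with $|l|\le s$. Hence, those indexed by $r$ and $r'$ are conditionally independent unless $lr=l'r'$ for some $1\le l,l'\le s$. The conditional variance of $T\mu(k)$ is therefore at most

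$$s^24^{s+1}/\operatorname{card}R\le d^{-1/3}.$$

Applying proposition 1(ii) to $T\mu-\omega-\phi/2$, we get

$$\mathbb E\|\phi\|_H\le8(2\varepsilon d+1)+4(d+1)d^{-1/6}\le\frac{Cd}{\sqrt{\ln d}}.$$

Changing one sign changes $\|\phi\|_H$ by at most 4. By the bounded differences inequality, $\|\phi\|_H$ exceeds its mean by $d^{2/3}$ with probability tending to zero. ∎

## 5 Sublinear Variation of All Symmetric Data

The saving in theorem 2 came from randomness. The next theorem shows that no symmetric data, random or structured, have variation of linear order.

**Theorem 3.** $\displaystyle\lim_{d\to\infty}V(d)/d=0$.

To prove it, we split a function into a pseudorandom, a structured, and a small part. The first two are treated with different weights $\mu$ by means of the following criterion. From now on, $s=\lceil\varepsilon^{-3}\rceil\le d$ and

$$\mu_j(k)=\mathbb E_r\,\mu(k-jr,r).$$

For a function on $\mathbb Z$, the symbol $\|\cdot\|_H$ refers to its restriction to $\{0,\dots,d\}$.

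**Proposition 4.** *Let $\phi:\mathbb Z\to[0,B]$ and $\mu:\mathbb Z\times R\to[0,\infty)$ satisfy*

$$\sum_{|k|\le d}|\mu_j(k)-\phi(k)|\le\frac{\varepsilon d}{s+2}\qquad(j=0,\dots,s).\tag{5.1}$$

*Then $\|\phi\|_H\le(10B+2)\varepsilon d$.*

**Proof.** As $\varepsilon d\ge1$, proposition 3(i) and condition 5.1 with $j=0$ give

$$\|T\mu\|_H\le6B\varepsilon d+\frac{2\varepsilon d}{s+2}.$$

The average over $r$ in the definition of $T\mu(k)$ lies in $[0,\mu_j(k)]$, and it equals $\mu_j(k)$ if $j$ is good. So it differs from $\phi(k)$ by at most $|\mu_j(k)-\phi(k)|$, plus $B$ if $j$ is not good. By proposition 3(iii),

$$\sum_{k=0}^d|T\mu(k)-\phi(k)|\le\frac{(s+1)\varepsilon d}{s+2}+2B\varepsilon d.$$

The statement follows by proposition 1(ii). ∎

Pseudorandomness is measured by the uniformity norms of Gowers (2001). For $u$ supported in $[d]=\{1,\dots,d\}$, one sets

$$\|u\|_{U^{s+1}[d]}=\|u\|_{U^{s+1}(\mathbb Z_N)}\big/\|\mathbf 1_{[d]}\|_{U^{s+1}(\mathbb Z_N)},$$

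where $N\ge2^{s+1}d$ is arbitrary. We use the generalized von Neumann inequality (see Tao & Vu, 2006, chapter 11). For $N$ prime, at most $s+1$ distinct residues $c_l$, and functions $f_l$ bounded by 1, it implies

$$\Big|\frac1{N^2}\sum_{k,r\in\mathbb Z_N}\prod_lf_l(k+c_lr)\Big|\le\min_l\|f_l\|_{U^{s+1}(\mathbb Z_N)}.\tag{5.2}$$

**Proposition 5.** *For every $\varepsilon\in(0,1)$, there exists $\delta>0$ such that for all sufficiently large $d$, every $u:\mathbb Z\to[-1,1]$ supported in $[d]$ with $\|u\|_{U^{s+1}[d]}\le\delta$ satisfies $\|u\|_H\le23\varepsilon d$.*

**Proof.** Let $R$ consist of all integers in the interval 4.2, and define $\mu$ by equation 4.3. By proposition 4 with $B=2$, it suffices to verify condition 5.1 for $\phi=1+u$. Expanding the product, we get

$$|\mu_j(k)-\phi(k)|\le2\sum_S\Big|\mathbb E_r\prod_{l\in S}u(k+(l-j)r)\Big|,$$

where $S$ runs over the nonempty subsets of $\{0,\dots,s\}\setminus\{j\}$.

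Choose a prime $N$ between $2^{s+2}d$ and $2^{s+3}d$. For each $S$, the sum over $|k|\le d$ of the absolute value on the right equals $N^2/\operatorname{card}R$ times

$$\frac1{N^2}\sum_{k,r\in\mathbb Z_N}\mathbf 1_R(r)\,\sigma(k)\prod_{l\in S}u(k+(l-j)r),\tag{5.3}$$

for a suitable function $\sigma$ bounded by 1 and supported in $[-d,d]$. Here $N^2/\operatorname{card}R\le C_\varepsilon d$.

Let $\eta>0$. Convolve $\mathbf 1_R$ with the uniform distribution on an interval of length about $\eta N/4$. This changes it by at most $\eta$ in mean absolute value. By Parseval's identity, the result is a combination of characters whose coefficients have total modulus at most $C_\eta$.

For any $l\in S$, a character of $r$ is a product of a character of $k$ and a character of $k+(l-j)r$. These can be absorbed into $\sigma$ and one copy of $u$ without changing their $U^{s+1}$-norms. By inequality 5.2, the expression 5.3 is thus at most $\eta+C_\eta\delta$. Choosing first $\eta$ and then $\delta$ small enough gives condition 5.1. ∎

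For the structured part, we use the terminology of Green and Tao (2010). A filtered nilmanifold $G/\Gamma$ is a compact quotient of a connected, simply connected nilpotent Lie group by a lattice. It comes with a filtration $G=G_1\supseteq G_2\supseteq\cdots$ and a Mal'cev basis, which defines a metric. Its complexity bounds its dimension, its degree, and the heights of its rational structure constants. So there are only finitely many of complexity at most $M$.

An *$(A,d)$-irrational virtual nilsequence of complexity at most $M$* is a function

$$k\mapsto F\big(g(k)\Gamma,\ k\bmod q,\ k/d\big).\tag{5.4}$$

Here $G/\Gamma$ has complexity at most $M$, $q\le M$, the function $F$ is $M$-Lipschitz and bounded by $M$, and $g:\mathbb Z\to G$ is an $(A,d)$-irrational polynomial sequence. We do not need the definition of irrationality, since it only passes from part i of the theorem below to part ii.

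Let $\Psi=(\psi_1,\dots,\psi_t)$ be integer linear forms in $(k,r,r')$, each with coefficient 1 at $k$. Let $\Psi^{[i]}\subseteq\mathbb R^t$ be the span of the vectors $(\psi_1(n)^i,\dots,\psi_t(n)^i)$, $n\in\mathbb Z^3$. The *Leibman group* $G^\Psi\subseteq G^t$ is generated by the elements

$$a^v=(a^{v_1},\dots,a^{v_t}),\qquad a\in G_i,\ v\in\Psi^{[i]},\ i\ge1.$$

It contains the diagonal copy of $G$. Its orbit through the identity coset is a compact submanifold $Y^\Psi$ of $(G/\Gamma)^t$, with a unique invariant probability measure $\nu^\Psi$.

The next theorem consists of special cases of theorems 1.2 and 1.11 of Green and Tao (2010). Our systems of forms are translation invariant, and so they have the flag property required in the corrected version of that paper.

**Theorem 4** (Green and Tao).

*i. Let $s\ge1$, $\varepsilon>0$, and let $\mathcal F$ be an increasing function with $\mathcal F(M)\ge M$. There exists $M_0$ such that for every $d$, every $\phi:[d]\to[0,1]$ is a sum $\phi_{\rm nil}+\phi_{\rm sml}+\phi_{\rm unf}$ of functions with values in $[-1,1]$ with the following properties. For some $M\le M_0$, $\phi_{\rm nil}$ is an $(\mathcal F(M),d)$-irrational virtual nilsequence of complexity at most $M$, and*

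$$\|\phi_{\rm sml}\|_2\le\varepsilon\sqrt d,\qquad \|\phi_{\rm unf}\|_{U^{s+1}[d]}\le1/\mathcal F(M).$$

*ii. Fix $G/\Gamma$, a system $\Psi$ as above, a sublattice $\mathcal L\subseteq\mathbb Z^3$ of finite index, and a Lipschitz function $\Phi$ on $(G/\Gamma)^t$ with $\int\Phi\,d\nu^\Psi=0$. Then, uniformly over $(A,d)$-irrational $g$ and convex $P\subseteq[-d,d]^3$,*

$$\sum_{n\in P\cap\mathcal L}\Phi\big(g(\psi_1(n))\Gamma,\dots,g(\psi_t(n))\Gamma\big)=o(d^3)\quad\text{as }\min\{A,d\}\to\infty.$$

The weight in the following proof is modeled on the one in Green and Tao's proof of Szemerédi's theorem. We need it for differences in the interval 4.2, so that the progressions span almost all of $[d]$.

**Proposition 6.** *For all $M$ and $\eta>0$, there exists $A_0(M,\eta)$ such that for $A,d\ge A_0(M,\eta)$, every function 5.4 of complexity at most $M$, with $F$ real and $g$ $(A,d)$-irrational, has variation at most $\eta d$.*

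**Proof.** We may fix $G/\Gamma$ and $q$, as there are finitely many choices. Replace $F$ with its Bernstein polynomial in the last variable,

$$\sum_{m=0}^DF(\cdot,\cdot,m/D)\binom Dm(k/d)^m(1-k/d)^{D-m}.$$

The uniform error is at most $M/(2\sqrt D)$. By proposition 1(ii), for a suitable $D=D(M,\eta)$ this error has variation at most $\eta d/2$.

By proposition 1(iii), it now suffices to prove the following for each fixed $\varepsilon\in(0,1)$ and all sufficiently large $A$ and $d$. Each function

$$\phi(k)=M+F(g(k)\Gamma,\ k\bmod q,\ m/D)$$

has variation at most $(20M+2)\varepsilon d$. Indeed, the Bernstein polynomial then has variation at most $2^D((20M+2)\varepsilon d+M)$, and $\varepsilon$ can be chosen after $D$. We verify condition 5.1 with $B=2M$, taking for $R$ all multiples of $q$ in the interval 4.2.

*The weight.* Put $\delta=\varepsilon/(10M(s+2))$ and $\Psi=(k+lr)_{0\le l\le s}$. The space $\Psi^{[i]}$ consists of the vectors of values of polynomials in $l$ of degree at most $i$.

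Let $z$ be Haar distributed on $G/\Gamma$. Let $(a_0,\dots,a_s)$ be an independent random element of $G^\Psi$ with a smooth, compactly supported density. Choose its support so close to the identity that each $a_l$ moves every point of $G/\Gamma$ by at most $\delta$. The point $(a_0z,\dots,a_sz)$ lies in $Y^\Psi$. Since $G^\Psi$ acts transitively there, its distribution has a smooth density $W$ with respect to $\nu^\Psi$.

Extend $W$ to a smooth nonnegative function on $(G/\Gamma)^{s+1}$ that vanishes unless all coordinates are within $3\delta$ of one another. Each coordinate $z_j$ is Haar distributed under both $\nu^\Psi$ and $W\nu^\Psi$. Therefore,

$$\mathbb E_{\nu^\Psi}(W\mid z_j)=1\qquad(j=0,\dots,s).\tag{5.5}$$

Define $w(b,r)=W(g(b)\Gamma,g(b+r)\Gamma,\dots,g(b+sr)\Gamma)$ and $w_j(k)=\mathbb E_r\,w(k-jr,r)$.

*Its averages.* Fix $j$. Let $\Psi'$ consist of the forms $k+(l-j)r$ followed by the forms $k+(l-j)r'$, where $0\le l\le s$. Expanding the $i$th powers shows that $\Psi'^{[i]}$ consists of the pairs $(v,v')\in\Psi^{[i]}\times\Psi^{[i]}$ with $v_j=v'_j$.

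Let $K$ be the subgroup of $G^\Psi$ generated by the $a^v$ with $v_j=0$. It is normalized by the diagonal copy $\Delta$ of $G$. Splitting off the constant $v_j$ from each exponent gives

$$G^\Psi=K\Delta,\qquad G^{\Psi'}=(K\times K)\Delta',$$

where $\Delta'$ is the diagonal of $G^{2s+2}$. Hence, the fiber of $Y^\Psi$ over $z_j=z$ is the $K$-orbit of $(z,\dots,z)$. So $\nu^\Psi=\int\nu_z\,dz$, where $\nu_z$ is the $K$-invariant probability measure on that orbit.

The measure $\int\nu_z\times\nu_z\,dz$ is supported on $Y^{\Psi'}$ and is invariant under $K\times K$ and $\Delta'$. It therefore equals $\nu^{\Psi'}$. By equation 5.5, the function $\Phi=(W-1)\otimes(W-1)$ has zero integral with respect to it.

Apply theorem 4(ii) to $\Psi'$ and $\mathcal L=\mathbb Z\times q\mathbb Z\times q\mathbb Z$. Take for $P$ the product of $[-d,d]$ and two copies of the interval 4.2. As $\operatorname{card}R$ is at least a fixed positive multiple of $d$, we get $\sum_{|k|\le d}(w_j(k)-1)^2=o(d)$. Consequently,

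$$\sum_{|k|\le d}|w_j(k)-1|=o(d)\quad\text{as }\min\{A,d\}\to\infty.$$

*The criterion.* Put $\mu(b,r)=\phi(b)w(b,r)$. If $w(k-jr,r)\ne0$, then $|\phi(k-jr)-\phi(k)|\le3M\delta$, because $q$ divides $r$. Thus,

$$|\mu_j(k)-\phi(k)|\le3M\delta\,w_j(k)+2M|w_j(k)-1|.$$

The sum over $|k|\le d$ is at most $9M\delta d+o(d)$. By the choice of $\delta$, condition 5.1 holds for large $A$ and $d$. ∎

**Proof of Theorem 3.** Fix $\varepsilon\in(0,1)$, let $s=\lceil\varepsilon^{-3}\rceil$, and take $\delta$ from proposition 5. Choose an increasing function $\mathcal F$ with

$$\mathcal F(M)\ge\max\{M,\,1/\delta,\,A_0(\lceil M\rceil,\varepsilon)\}.$$

For $\phi:\{0,\dots,d\}\to[0,1]$, apply theorem 4(i) to the restriction of $\phi$ to $[d]$. Taking the real part, we may assume that the function $F$ defining $\phi_{\rm nil}$ is real. Extend the other two parts by zero.

As $M\le M_0$ independently of $\phi$ and $d$, propositions 6, 1(ii), and 5 give for all large $d$

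$$\|\phi_{\rm nil}\|_H\le\varepsilon d,\qquad\|\phi_{\rm sml}\|_H\le2\varepsilon d,\qquad\|\phi_{\rm unf}\|_H\le23\varepsilon d.$$

Correcting the value at $k=0$ adds at most $2(M_0+1)$. Every function with values in $[-1,1]$ has the form $2\phi-1$. Hence, $\limsup_{d\to\infty}V(d)/d\le52\varepsilon$, and $\varepsilon$ was arbitrary. ∎

## 6 Symmetric Data over Larger Alphabets

For a finite $\Lambda\subset\mathbb Z$, let $V_\Lambda(d)$ be the largest variation of a function $h:\Lambda^d\to[-1,1]$ invariant under permutations of the variables. The inner product modulo 2 of $y,z\in\{0,1\}^d$ is a symmetric function of the ternary variables $y_i+z_i$. So exponential growth for $\Lambda=\{0,1,2\}$ follows from the known lower bound for that function (Kůrková et al., 1998). The next theorem identifies the base for every $\Lambda$. The *Sidon constant* of $\Lambda$ is

$$S(\Lambda)=\max\Big\{\sum_{a\in\Lambda}|c_a|\;\Big|\;c_a\in\mathbb C,\ \sup_{t\in\mathbb R}\Big|\sum_{a\in\Lambda}c_ae^{iat}\Big|\le1\Big\}.$$

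**Theorem 5.** *For every $\Lambda\subset\mathbb Z$ with $q\ge2$ elements, there exist $c_\Lambda,C_\Lambda>0$ such that for all $d\ge2$,*

$$c_\Lambda\frac{S(\Lambda)^d}{d\ln d}\le V_\Lambda(d)\le C_\Lambda\,d^{(q+1)/2}S(\Lambda)^d.$$

**Proof.** A symmetric $h$ depends only on the numbers of occurrences of $q-1$ of the letters. Expand it in characters of $\mathbb Z_{d+1}^{q-1}$. By Parseval's identity, the coefficients have total modulus at most $(d+1)^{(q-1)/2}$. Each character has the form $\prod_ju(x_j)$ with $|u|=1$ on $\Lambda$. By the Hahn-Banach theorem, $u(a)=\int e^{iat}d\sigma(t)$ for a complex measure $\sigma$ on $[-\pi,\pi]$ of norm at most $S(\Lambda)$.

Taking products and real parts, we express $h$ as an integral of functions $\cos(t\cdot x+\beta)$ with $t\in[-\pi,\pi]^d$. The representing measure has mass at most $(d+1)^{(q-1)/2}S(\Lambda)^d$. Telescoping along the values of $t\cdot x$ shows that each such cosine has variation at most $1+\pi d\operatorname{diam}\Lambda$. This proves the upper bound.

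For the lower bound, take extremal coefficients $c_a$ and put $\psi(x)=\prod_jc_{x_j}$. Then $\psi$ is symmetric, $\|\psi\|_1=S(\Lambda)^d$, and

$$\Big|\sum_x\psi(x)e^{it\cdot x}\Big|\le1\quad\text{for all }t\in\mathbb R^d.$$

Every $g\in H_d(\Lambda^d)$ has a representation with integer parameters such that $|w\cdot x+b|\le N\le e^{C_\Lambda d\ln d}$ on $\Lambda^d$. As in Muroga (1971), this follows by applying Cramer's rule to a vertex of the polyhedron given by $w\cdot x+b\ge0$ where $g(x)=1$ and $w\cdot x+b\le-1$ where $g(x)=0$. Now

$$g(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{it(w\cdot x+b)}\sum_{m=0}^Ne^{-imt}\,dt.$$

The logarithmic bound on the $\mathcal L^1$-norm of the Dirichlet kernel gives $|\sum_x\psi(x)g(x)|\le C_\Lambda d\ln d$.

One of $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ has $l^1$-norm at least $S(\Lambda)^d/2$. Let $h$ be its sign. Then

$$\tfrac12S(\Lambda)^d\le\Big|\sum_x\psi(x)h(x)\Big|\le C_\Lambda\,d\ln d\;\|h\|_H,$$

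which proves the lower bound. ∎

So $V_\Lambda(d)^{1/d}\to S(\Lambda)$. A set of three integers has Sidon constant $1/\cos(\pi/(2D))$, where $D$ is its diameter divided by the greatest common divisor of its differences (Neuwirth, 2008). The Sidon constant does not decrease when the set is enlarged. Thus, the growth is exponential for every integer alphabet with at least three letters, and for $\Lambda=\{0,1,2\}$ the base is $\sqrt2$.

## 7 Discussion

We have shown that the estimate $2d+1$ for the variation of symmetric Boolean data has the right exponent but not the right order. It can be replaced with $o(d)$, and it cannot be replaced with $o(d/\ln d)$. The lower bounds extend to every nondecreasing activation function with values in $[0,1]$, because on a finite set such a unit is a convex combination of Heaviside perceptrons.

Our results concern the sizes of output weights and not the number of units. The equal weighting of layers in the error bound of theorem 1 is essential. Under the uniform distribution on the cube, any fixed accuracy is reached by fitting $O(\sqrt d)$ central layers. The bounds on variation itself do not depend on any weighting.

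Two gaps remain. For typical symmetric data, theorems 1 and 2 differ by a factor of order $\sqrt{\ln d}$. For arbitrary symmetric data, theorem 3 gives no explicit rate, and we do not know whether $V(d)=O(d/\ln^\alpha d)$ for some $\alpha>0$.
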